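# Safe-Sketch: Federated Training under Many Safety Constraints at the Cost of One Feasibility Check

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed methods for constrained federated learning exchange the constraint values at every iteration. With $m$ constraints, each averaged over the workers, this costs $m$ times the number of iterations. We show that the product can be replaced by a sum. For arbitrary convex Lipschitz objectives and constraints in dimension $d$, an $\varepsilon$-solution can be found with $\widetilde O(m+d\min\{d,1/\varepsilon\})$ bits per worker. Each constraint therefore costs polylogarithmically many bits over the whole run, and a lower bound for all randomized protocols shows that this is nearly optimal. With noisy oracles, our method uses $\widetilde O(\varepsilon^{-2})$ samples and $\widetilde O(m+d/\varepsilon+\varepsilon^{-2})$ bits per worker. It needs no Slater condition and supports contractive compression in both directions. From a feasible start, every point queried by any worker satisfies all $m$ constraints up to $\varepsilon$. By contrast, certifying $T$ prescribed points takes $\Omega(mT)$ bits. The saving comes from choosing the updates so that the constraint values are cheap to track.

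## 1 Introduction

Consider $n$ workers and a server that solve

$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x)
\quad\text{s.t.}\quad
g_j(x):=\frac1n\sum_{i=1}^n g_{ij}(x)\le 0,\quad j\in[m]. \tag{1}
$$

The functions are convex and possibly non-smooth. Only worker $i$ can evaluate $f_i,g_{i1},\dots,g_{im}$, so no worker can tell on its own whether a point is feasible.

**One constraint.** Islamov, As and Fatkhullin (2025) study (1) for $m=1$. Their method, Safe-EF, compresses subgradients with error feedback and switches to the constraint whenever it is violated. The switch needs one number from each worker per iteration, which is negligible.

**Many constraints.** A safety specification often has one constraint for each hazard, operating condition or protected group. These cannot be merged locally, because a maximum of averages is not an average of maxima. The server then needs $m$ numbers per iteration to find a violated constraint, and compressing the subgradients does nothing for this traffic. At first sight, no other compression can help either.

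**Example 1.** *Let $n=2$. There are $T$ fixed points and a family of convex $1$-Lipschitz constraints with the following property. Distinguishing "all $T$ points are feasible" from "some point violates some constraint by $1/2$" requires $\Omega(mT)$ bits, even with randomization.*

An optimizer, however, chooses its own points.

> **Question 1:** Must the communication spent on $m$ constraints grow with the number of iterations?

**Safety during training.** When the workers are robots, an oracle call executes a policy, so the queried points should themselves be safe. Constraint values are also noisy. Safe-EF handles the noise with large batches and uses $\widetilde O(\varepsilon^{-4})$ samples. Upadhyay et al. (2026) reduce this to $\widetilde O(\varepsilon^{-3})$.

> **Question 2:** Can every query be kept safe for all $m$ constraints, with one sample per step, for about the communication needed to check a single point?

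We show that the answer to Question 1 is no, up to logarithms, and the answer to Question 2 is yes.

## 2 Contributions

- We show that any protocol for (1) exchanges $\Omega(m\min\{n/\log m,\varepsilon^{-2}\})$ bits in total, even when $d=1$ (Theorem 1).
- We introduce Safe-Sketch, which spends $\widetilde O(m+\varepsilon^{-2})$ bits per worker on the constraints (Theorem 2). It keeps all queries safe, uses $\widetilde O(\varepsilon^{-2})$ samples and exchanges $\widetilde O(1/\varepsilon)$ model vectors.
- For exact oracles, we give a second method that uses $\widetilde O(m+d^2)$ bits per worker, with polylogarithmic dependence on $1/\varepsilon$ (Theorem 3). It assumes no linear structure in the constraints.

The table gives costs per worker without logarithms. Earlier methods are extended to $m$ constraints by sending all values at each iteration.

| Method | Noisy oracle calls | Constraint bits | Model bits |
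|---|---|---|---|
| Safe-EF | $\varepsilon^{-4}$ | $m\varepsilon^{-2}$ | $d\varepsilon^{-2}$ |
| Upadhyay et al. (2026) | $\varepsilon^{-3}$ | $m\varepsilon^{-3}$ | $d\varepsilon^{-3}$ |
| **Theorem 2** | $\varepsilon^{-2}$ | $m+\varepsilon^{-2}$ | $d\varepsilon^{-1}$ |
| Cutting planes | exact oracle | $md$ | $d^2$ |
| **Theorem 3** | exact oracle | $m+d$ | $d^2$ |

Appendix A discusses related work and the techniques we borrow.

## 3 Assumptions and Communication Protocol

Write $g_{i0}:=f_i$.

**Assumption 1.** Every $g_{ij}$, $0\le j\le m$, is convex and $M$-Lipschitz on $\mathbb R^d$, and $|g_{ij}(x^0)|\le MR$. Problem (1) has a solution $x^*$ with $\|x^*-x^0\|\le R$.

**Assumption 2.** An oracle call by worker $i$ at $x$ uses a fresh sample. For each $j$ it returns a value $\tilde g_{ij}$ and a vector $\tilde g'_{ij}$ with

$$
\mathbb E\tilde g_{ij}=g_{ij}(x),\quad \mathbb E\tilde g'_{ij}\in\partial g_{ij}(x),\quad |\tilde g_{ij}-g_{ij}(x)|\le MR,\quad \|\tilde g'_{ij}\|\le M .
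$$

The oracle is *exact* if it has no noise. Larger values or larger noise are covered by increasing $M$.

We normalize $x^0=0$ and $M=R=1$, so $\varepsilon$ is measured in units of $MR$. Let $B$ be the unit ball, $\Pi_B$ the projection onto it, and $f^*=f(x^*)\in[-2,2]$. A point $x$ is an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$ and $g_j(x)\le\varepsilon$ for all $j\in[m]$. The notation $\widetilde O$ hides fixed powers of $\log(nmd/(\varepsilon\beta))$, where $\beta$ is the failure probability.

**Algorithm class.** Workers talk only to the server, and we count bits in both directions. Protocols may be interactive and randomized. The transcript and the coins determine who speaks next. Local computation is unrestricted.

**Compression operators.** A random map $\mathcal C$ is $\delta$-contractive if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$. Top-$K$ is an example. Model vectors may be sent by rounding, or through contractive compressors with parameters $\delta$ (workers) and $\delta_{\rm s}$ (server).

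**Sketches.** A vector is *shared* if it is the average of vectors held by the workers. To *look up* a coordinate, the server collects its shares and broadcasts their average. We use the following result (Alon et al., 1999; Indyk, 2006; Kane et al., 2010).

**Fact 1.** *Let $p\in\{1,2\}$ and $\xi,\beta'\in(0,1/2]$. There is a random linear map $S$ with the following property. For every fixed $b\in\{-U,\dots,U\}^m$, the vector $Sb$ determines an estimate that lies in $(1\pm\xi)\|b\|_p$ with probability at least $1-\beta'$. Both $Sb$ and the seed of $S$ have $\operatorname{poly}(1/\xi,\log(mU/\beta'))$ bits.*

By linearity, the same cost per worker suffices to estimate the norm of a shared vector.

## 4 Main Results

### 4.1 Lower Bound

**Theorem 1.** *Let $n,m\ge2$ and $\varepsilon\le1/16$. Suppose a protocol returns an $\varepsilon$-solution with probability at least $2/3$ on every instance satisfying Assumption 1. Then on some instance its expected total communication is*

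$$
\Omega\big(m\min\{n/\log m,\ \varepsilon^{-2}\}\big)\ \text{bits}.
$$

*This holds for $d=1$, affine functions and exact oracles.*

For $n\le\varepsilon^{-2}$, an average worker must therefore exchange nearly $m$ bits. The hard instance only asks for the largest constraint value at the origin, which is a single feasibility check. The proof is in Appendix E.

### 4.2 Safe-Sketch Method

The method runs in epochs. An epoch receives a base point $c\in B$ and a level $\tau\in[-2,2]$. It treats the objective as one more constraint:

$$
G_{i0}=f_i-\tau,\qquad G_{ij}=g_{ij}\ \ (j\ge1),\qquad G_j=\tfrac1n\textstyle\sum_iG_{ij}.
$$

An epoch has $T=N^2$ steps, where $N\ge4$ is an integer. At step $t$ the server picks an index $j_t$, and every worker takes a local step on its own part of $G_{j_t}$.

**Selecting the constraint.** Worker $i$ records a vector $u_i^t$ of scaled violations. With $u^t=\frac1n\sum_iu_i^t$, define the shared score

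$$
y_j^t=\frac1{2N}\sum_{r<t}\big(u_j^r-u_{j_r}^r\big). \tag{2}
$$

A very negative score need only be known to relative accuracy. We therefore measure scores through

$$
z(y)=\begin{cases}y,&y\ge0,\\-\ln(1-y),&y<0,\end{cases}
$$

and set

$$
H(r)=\frac{r^2}{1+r^2},\qquad D(y,a)=2z(y)+H\big(z(y)-z(a)\big).
$$

Let $L=\lfloor\log_2T\rfloor+1$ and $t_\ell=2^\ell\lfloor t/2^\ell\rfloor$. The index $j_t$ is drawn with probability proportional to

$$
w_j^t=\exp\Big(y_j^t-\frac{t+1}T\Big)+\sum_{\ell=0}^{L-1}\partial_1D\big(y_j^t,y_j^{t_\ell}\big). \tag{3}
$$

The first term is the usual exponential weight. The remaining terms are positive and oppose movement of the score on each of $L$ time scales. No party computes the whole vector $w^t$. Appendix C shows how to sample from it.

---

**Algorithm 1: one epoch of Safe-Sketch**

**Input:** $c$, $\tau$, $N$, $\beta$. Set $T=N^2$, $\gamma=4/N$, $\Lambda=\ln((m+1)T/\beta)$ and $x_i^0=e_i^0=v^0=0$.

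**For** $t=0,\dots,T-1$, with $k=\lfloor t/N\rfloor$:

1. The server draws $j_t$ according to (3) and announces it.
2. Worker $i$ calls its oracle at $q_i^t=\big(Tc+\sum_{r\le t}x_i^r\big)/(T+t+1)$. It forms the affine models $A_{ij}^t(x)=\tilde G_{ij}+\langle\tilde G'_{ij},x-q_i^t\rangle$.
3. Worker $i$ sets $u_{ij}^t=A_{ij}^t(x_i^t)/28$, rounded toward zero to a multiple of $1/T$. It sends the single number $u_{ij_t}^t$.
4. If $S_t:=\sum_{r\le t}u_{j_r}^r>22N\Lambda$, stop and **reject**.
5. Worker $i$ sets $h_i^t=\tilde G'_{ij_t}$ and $x_i^{t+1}=x_i^t-\gamma\,(h_i^t+e_i^k+x_i^t-v^k)$.
6. If $t+1=(k+1)N$, worker $i$ forms $p_i=e_i^k+\frac1N\sum_{r=kN}^{t}x_i^r$. By compressed communication, all parties obtain the same $v^{k+1}\in B$ within distance $1/N$ of $\Pi_B(\frac1n\sum_ip_i)$. Worker $i$ keeps the error $e_i^{k+1}=p_i-v^{k+1}$.

**Accept**, and return $c^+=\frac12c+\frac1{2N}\sum_{k=1}^Nv^k$.

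---

**Choosing the levels.** Let $\alpha=\varepsilon/8$ and start from $c=0$. After every accepted epoch, replace $c$ by $c^+$.

First run $\lceil\log_2(1/\alpha)\rceil$ epochs with $\tau=2$. Then set $[\tau_-,\tau_+]=[-2,2]$ and run $\lceil\log_{4/3}(1/\alpha)\rceil$ epochs with $\tau=(\tau_-+\tau_+)/2$. On rejection, set $\tau_-\leftarrow\tau$. On acceptance, set $\tau_+\leftarrow\min\{2,(\tau_++\tau)/2+\alpha\}$. The output is the final $c$.

### 4.3 Convergence Upper Bound

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\beta\in(0,1/2)$. For suitable parameters with $N=\widetilde O(1/\varepsilon)$, Safe-Sketch has both of the following properties with probability at least $1-\beta$.*

1. *The output is an $\varepsilon$-solution.*
2. *Every point $q$ queried by any worker satisfies $g_j(q)\le\max\{g_j(x^0),0\}+\varepsilon$ for all $j\in[m]$.*

*Each worker makes $\widetilde O(\varepsilon^{-2})$ oracle calls and exchanges $\widetilde O(1/\varepsilon)$ model vectors. In expectation, it exchanges*

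$$
\widetilde O(m+\varepsilon^{-2})
$$

*further bits. A model vector costs $\widetilde O(d)$ bits with rounding. With contractive compressors, it costs $\widetilde O(1/\delta)$ uplink or $\widetilde O(1/\delta_{\rm s})$ downlink messages in expectation.*

The proof is in Appendices C and D.

**Many constraints.** When $m\ge d/\varepsilon+\varepsilon^{-2}$, the entire run costs $\widetilde O(m)$ bits per worker. Up to logarithms, this is the cost of sending the constraint values once.

**Reading constraints one at a time.** In high dimension, minimizing a maximum of $m$ convex functions through their individual first-order oracles takes $\Omega(m\varepsilon^{-2/3})$ calls (Carmon et al., 2021). Theorem 2 shows that this barrier does not carry over to communication.

**Bidirectional compression.** The number of compressed messages is $\widetilde O((\delta^{-1}+\delta_{\rm s}^{-1})/\varepsilon)$, compared with $O(1/(\delta\delta_{\rm s}\varepsilon^2))$ for Safe-EF. This gain comes from local steps, as in communication sliding (Lan et al., 2020).

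The count is below the $\Omega(1/(\delta\varepsilon^2))$ bound stated by Islamov et al. (2025). Their hard function has a subgradient of norm $M\sqrt T/(1+\sqrt{\delta T})\ge M/(2\sqrt\delta)$ at the origin. For small $\delta$ it is therefore outside the $M$-Lipschitz class.

**Key steps of the proof.** The weights (3) come from a potential that contains the terms $D(y_j^t,y_j^{t_\ell})$. Sampling from these weights makes the expected first-order change of the potential vanish. When a time window ends, its reference score is reset, and the potential drops by the truncated squared movement of the scores during that window.

Up to logarithms, that drop also bounds the cost of finding the scores that moved. The potential has only $\widetilde O(m)$ to lose, so all these searches together cost $\widetilde O(m+T)$ bits. The argument allows the violations to depend arbitrarily on the past. This is necessary, because the workers' iterates react to every selected index.

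## 5 Extension to High Accuracy

**Theorem 3.** *Let Assumption 1 hold and let the oracles be exact. There is a protocol that returns an $\varepsilon$-solution with probability at least $1-\beta$ and uses $\widetilde O(m+d^2)$ bits per worker.*

The protocol runs a cutting-plane method but never checks a candidate in full. It adds the candidate gradually to a running average and inspects each constraint at a rate proportional to the relative change of its slack. A constraint that has been caught $k$ times is inspected $k+1$ times as often. Unnoticed violations then add up to a harmonic sum, so each slack is almost monotone and needs few inspections. The proof is in Appendix F.

Applying Theorem 2 when $d\ge1/\varepsilon$ and Theorem 3 otherwise, and comparing with Theorem 1, gives the following.

**Corollary 1.** *With exact oracles, problem (1) can be solved with*

$$
\widetilde O\big(m+d\min\{d,1/\varepsilon\}\big)
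$$

*expected bits per worker. If $m\ge\max\{2,d\min\{d,1/\varepsilon\}\}$, $2\le n\le\varepsilon^{-2}$ and $\varepsilon\le1/16$, its total communication complexity is $\widetilde\Theta(nm)$.*

## 6 Limitations and Future Work

Our lower bound matches the term in $m$. We do not prove that the other terms are optimal.

The savings concern bits. Workers still evaluate all constraints locally. Safe-Sketch uses $\widetilde O(\varepsilon^{-2})$ rounds of interaction, and the high-accuracy method uses $\widetilde O(m+d)$. The latter may also query infeasible points.

We assume bounded noise, have not optimized constants or logarithms, and report no experiments. Extensions to non-convex constraints and to matrix inequalities are left open.

## References

- N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
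- S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 2011.
- J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. *STOC*, 2020.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
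- D. Felber, R. Ostrovsky. Variability in data streams. *PODS*, 2016.
- M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.
- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*, 2006.
- R. Islamov, Y. As, I. Fatkhullin. Safe-EF: Error feedback for nonsmooth constrained optimization. *ICML*, 2025. arXiv:2505.06053.
- Z. Jia, Q. Pang, T. Tran, D. Woodruff, Z. Zhang, W. Zheng. Communication bounds for the distributed experts problem. *NeurIPS*, 2024. arXiv:2501.03132.
- B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
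- D. Kane, J. Nelson, D. Woodruff. On the exact space complexity of sketching and streaming small norms. *SODA*, 2010.
- G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.*, 2020.
- Y. Li, H. Lin, D. Woodruff. $\ell_p$-regression in the arbitrary partition model of communication. *COLT*, 2023.
- Y. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *JOTA*, 2015.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- A. Upadhyay, S. B. Moon, Z. Luo, A. Hashemi. Variance reduction for stochastic switching in functionally constrained federated optimization. arXiv:2601.16897, 2026.
- S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
- D. Woodruff, S. Zhou. Better bounds for the distributed experts problem. arXiv:2603.09168, 2026.

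## A Additional Related Work

**Distributed experts.** Selecting a constraint is an experts problem whose gains are summed over workers. For average regret $\varepsilon$, Jia et al. (2024) use $\widetilde O(m/\varepsilon^2+nT)$ bits in total. They prove a matching lower bound for workers with small memory. Woodruff and Zhou (2026) treat $\ell_p$ aggregation. Our workers store $O(m\log T)$ numbers, so that lower bound does not apply.

**Linear problems.** Vempala et al. (2020) study linear programs in which each constraint belongs to one worker. Li et al. (2023) study regression with an additively shared matrix.

The closest technical precedent is van den Brand et al. (2020), who track the slacks of a linear program with heavy-hitter sketches over dyadic time windows. There, stability of the slacks comes from an interior-point method. Here it has to be produced by the selection rule. Felber and Ostrovsky (2016) relate the cost of tracking a distributed counter to its relative variation.

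**Other ingredients.**

- Potential-based weights are standard (Cesa-Bianchi and Lugosi, 2006).
- Sampling one index per step goes back to Grigoriadis and Khachiyan (1995). Rejection sampling from outdated weights appears in Asi et al. (2021).
- The model update is an inexact consensus ADMM (Boyd et al., 2011), in the spirit of Lan et al. (2020). Repeated compression of the residual is from Huang et al. (2022).
- Querying at running averages is due to Nesterov and Shikhman (2015) and Cutkosky (2019).
- Raising the weight of a violated constraint recalls Clarkson (1995).
- Theorem 1 adapts the hidden biased coordinate argument of Shamir (2014) and Braverman et al. (2016).

The new ingredients are the rule (3), whose potential pays for its own tracking, and the inspection schedule of Appendix F.

## B Cost of Certifying Prescribed Points

*Proof of Example 1.* Take the $T$ standard basis vectors of $\mathbb R^T$ as the points. Worker $i\in\{1,2\}$ holds a set $S_i\subseteq[m]\times[T]$ and the functions

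$$
g_{ij}(x)=\max\big(\{0\}\cup\{x_t:(j,t)\in S_i\}\big)-\tfrac12 .
$$

At the $t$-th point, $g_j=1/2$ if $(j,t)\in S_1\cap S_2$, and $g_j\le0$ otherwise. The task is therefore set disjointness on $mT$ elements. Disjointness on $k$ elements needs $\Omega(k)$ bits with bounded error (Kalyanasundaram and Schnitger, 1992). ∎

## C Constraint Selection with Additive Communication

In this appendix, $m\ge2$ denotes the number of indices. The lemma is applied to the $m+1$ indices of Algorithm 1.

**Lemma 1.** *Let $T=N^2$, and let the vectors $u_i^t\in[-1,1]^m$ have entries in $\frac1T\mathbb Z$. They may depend arbitrarily on all steps before $t$, but not on the fresh coins used to draw $j_t$. There is a protocol for choosing $j_0,\dots,j_{T-1}$ that uses $\widetilde O(m+T)$ expected bits per worker. With probability at least $1-2\beta$, it satisfies*

$$
\sum_{r<t}\big(u_j^r-u_{j_r}^r\big)\le2N\ln\frac{17mL^2}{\beta}\qquad\text{for all }j\text{ and all }t\le T. \tag{4}
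$$

*Proof.* **Step 1: elementary bounds.** Put $s(y)=\max\{1,1-y\}$. Then $z'=1/s$ and $\ln s=\max\{0,-z\}$, and $s$ is $1$-Lipschitz. For $\zeta=|z(y)-z(a)|$, the mean value theorem gives

$$
|y-a|\le\zeta\,\mathrm e^{\zeta}s(a),
\qquad\text{and}\qquad
\zeta\le\frac{2|y-a|}{s(a)}\ \text{ whenever }|y-a|\le\frac{s(a)}2. \tag{5}
$$

We have $|H'|\le1$, $|H''|\le2$ and $H(r)\ge\frac12\min\{1,r^2\}$. Hence

$$
\partial_1D(y,a)=\frac{2+H'(z(y)-z(a))}{s(y)}\in\Big[\frac1{s(y)},\frac3{s(y)}\Big], \tag{6}
$$

and this derivative is $5$-Lipschitz in $y$. All scores satisfy $|y_j^t|\le N$, so every value of $D$ below is at least $-2\ln(1+N)\ge-2L$.

**Step 2: the potential.** Suppose for now that $j_t$ has exactly the law given by (3). Define

$$
\Psi_t=\sum_j\Big[\exp(y_j^t-t/T)+\sum_{\ell=0}^{L-1}D(y_j^t,y_j^{t_\ell})\Big].
$$

For $t\ge1$, let $\pi(t)$ be $t$ with its lowest nonzero binary digit cleared. Set

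$$
V_t=\sum_jH\big(z(y_j^t)-z(y_j^{\pi(t)})\big).
$$

Let $\Delta=y^{t+1}-y^t$, so that $|\Delta_j|\le1/N$. Since $\mathrm e^{\Delta_j}\le1+\Delta_j+\Delta_j^2\le\mathrm e^{1/T}+\Delta_j$,

$$
\exp\big(y_j^{t+1}-\tfrac{t+1}T\big)\le\exp\big(y_j^t-\tfrac tT\big)+\Delta_j\exp\big(y_j^t-\tfrac{t+1}T\big).
$$

By the Lipschitz bound on (6),

$$
D(y_j^{t+1},y_j^{t_\ell})\le D(y_j^t,y_j^{t_\ell})+\Delta_j\,\partial_1D(y_j^t,y_j^{t_\ell})+\frac5{2T}.
$$

Next replace $t_\ell$ by $(t+1)_\ell$. This changes the reference time only when $2^\ell$ divides $t+1$, and then from $t+1-2^\ell$ to $t+1$. Because $D(y,a)-D(y,y)=H(z(y)-z(a))\ge0$, no such change increases the potential. The change for the largest such $\ell$ decreases it by $V_{t+1}$. Therefore

$$
\Psi_{t+1}+V_{t+1}\le\Psi_t+\langle w^t,\Delta\rangle+\frac{5mL}{2T}.
$$

Conditionally on the past and on $u^t$,

$$
2N\,\mathbb E\langle w^t,\Delta\rangle=\langle w^t,u^t\rangle-\|w^t\|_1\,\mathbb Eu_{j_t}^t=0 .
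$$

It follows that

$$
X_t=\Psi_t+\sum_{r=1}^tV_r+2mL^2+\tfrac52mL(1-t/T)
$$

is a supermartingale. It satisfies $X_0\le6mL^2$ and

$$
X_t\ge\sum_j\mathrm e^{y_j^t-1}+\sum_{r=1}^tV_r\ge0 .
$$

By Ville's inequality, $\max_tX_t\le6mL^2/\beta$ with probability at least $1-\beta$. Together with (2), this gives (4). Taking expectations also gives

$$
\mathbb E\sum_{t=1}^TV_t\le6mL^2. \tag{7}
$$

**Step 3: finding large coordinates.** In Steps 3–5 we analyse an *idealized run*, in which any norm estimate outside its guaranteed interval is replaced by the true norm.

Let $b$ be a shared vector and let $\theta=1/(12L)$. Arrange the indices as the leaves of a balanced binary tree, and start at the root. At a visited node $I$, estimate $\|b_I\|_2$ using Fact 1 with $\xi=1/2$. The node *passes* if the estimate exceeds $\theta/2$. Visit the children of each passing node, and output the passing leaves.

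Every $j$ with $|b_j|>\theta$ is output. A passing node has $\|b_I\|_2>\theta/3$. The number of passing nodes at any one depth is therefore at most

$$
\sum_I\min\{1,9\|b_I\|_2^2/\theta^2\}\le9\theta^{-2}\sum_j\min\{1,b_j^2\}.
$$

So the search costs $\widetilde O\big(1+\sum_j\min\{1,b_j^2\}\big)$ bits per worker.

**Step 4: tracking the scores.** Let $\operatorname{ones}(t)$ be the number of nonzero binary digits of $t$. All parties maintain vectors $\hat y^t$, with $\hat y^0=0$, such that

$$
|z(\hat y_j^t)-z(y_j^t)|\le\operatorname{ones}(t)/L\le1. \tag{8}
$$

At time $t\ge1$, write $\pi=\pi(t)$. Let $\hat s_j$ be the power of two in $[s(\hat y_j^\pi),2s(\hat y_j^\pi))$. By (8) at time $\pi$,

$$
s(y_j^\pi)/\mathrm e\le\hat s_j\le2\mathrm e\,s(y_j^\pi).
$$

Apply Step 3 to the shared vector $b_j=(y_j^t-y_j^\pi)/\hat s_j$. After a common rescaling, its shares are polynomially bounded integers, so Fact 1 applies. For each output index, look up $y_j^t$ and set $\hat y_j^t=y_j^t$. For all other indices, set $\hat y_j^t=\hat y_j^\pi$.

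An index that is not output satisfies

$$
|y_j^t-y_j^\pi|\le2\mathrm e\theta\,s(y_j^\pi)\le s(y_j^\pi)/(2L).
$$

By (5), its $z$-value has moved by at most $1/L$. Since $\operatorname{ones}(t)=\operatorname{ones}(\pi)+1$, this proves (8).

To bound the cost, let $\zeta=|z(y_j^t)-z(y_j^\pi)|$. If $\zeta\le1$, then (5) gives $|b_j|\le\mathrm e^2\zeta$. If $\zeta>1$, then $H(\zeta)\ge1/2$. In both cases,

$$
\min\{1,b_j^2\}\le2\mathrm e^4H(\zeta).
$$

Time $t$ thus costs $\widetilde O(1+V_t)$ bits per worker. By (7), the expected total is $\widetilde O(m+T)$.

**Step 5: exact sampling.** Define

$$
\omega(y)=\mathrm e^{z(y)}+L/s(y)=\mathrm e^{z(y)}+L\,\mathrm e^{\min\{z(y),0\}}.
$$

We have $\mathrm e^y=\mathrm e^{z(y)}$ for $y\ge0$, and $\mathrm e^y\le\mathrm e^{z(y)}=1/s(y)$ for $y<0$. With (6), this gives $\omega(y_j^t)/3\le w_j^t\le3\omega(y_j^t)$. The function $\ln\omega$ is $1$-Lipschitz in $z$, so (8) implies

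$$
\omega(\hat y_j^t)/9\le w_j^t\le9\,\omega(\hat y_j^t).
$$

The server proposes $j$ with probability proportional to $\omega(\hat y_j^t)$. It looks up the $L$ numbers $y_j^{t_\ell}$, which include $y_j^t$, and computes $w_j^t$. It accepts with probability $w_j^t/(9\omega(\hat y_j^t))\ge1/81$, and otherwise repeats.

The accepted index has exactly the law assumed in Step 2. The expected cost is $\widetilde O(1)$ per step.

**Step 6: failures.** Let $\beta'=\beta/(3m^2T^2)$. Use a fresh sketch with failure probability $\beta'$ for every estimate. Stop rejection sampling after $\lceil81\ln(1/\beta')\rceil$ trials. If the trials run out, or an acceptance probability exceeds one, use an arbitrary index.

There are at most $2mT$ estimates, so the real and idealized runs differ with probability at most $3mT\beta'=\beta/(mT)$. The real run never costs more than $\widetilde O(mT)$ bits per worker. Both claims of the lemma therefore hold for the real run. ∎

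## D Convergence Upper Bound for Safe-Sketch

**Lemma 2.** *For arbitrary vectors with $\|h_i^t\|\le1$, lines 5 and 6 of Algorithm 1 ensure $\|x_i^t\|\le8$, $\|p_i\|\le5$ and $\|e_i^k\|\le6$. Moreover, for all $x\in B$, all $t<T$ and all $i,i'$,*

$$
\sum_{r\le t}\frac1n\sum_i\langle h_i^r,x_i^r-x\rangle\le530N,
\qquad
\Big\|\sum_{r\le t}(x_i^r-x_{i'}^r)\Big\|\le28N. \tag{9}
$$

*Proof.* We prove the norm bounds by induction over blocks of $N$ steps. The update

$$
x_i^{t+1}=(1-\gamma)x_i^t+\gamma(v^k-h_i^t-e_i^k)
$$

is a convex combination of vectors of norm at most $8$. Unrolling it shows that the average over block $k$ is

$$
\bar x_i=\sigma x_i^{kN}+(1-\sigma)(b_i-e_i^k),
\qquad \|b_i\|\le2,\qquad \sigma=\frac1N\sum_{r<N}(1-\gamma)^r\le\frac14 .
$$

Hence $\|p_i\|=\|e_i^k+\bar x_i\|\le14\sigma+2(1-\sigma)\le5$, and so $\|e_i^{k+1}\|\le6$.

The error update gives

$$
\sum_{r<KN}x_i^r=N\Big(e_i^K+\sum_{k=1}^Kv^k\Big). \tag{10}
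$$

Complete blocks thus contribute at most $12N$ to the second quantity in (9). A partial block contributes at most $16N$.

For the first bound, we average all inner products and squared norms over $i$ and omit this index. The update direction has norm at most $16$. Expanding $\|x^{r+1}-x\|^2$ and summing yields

$$
\sum_{r<KN}\langle h^r+e^k+x^r-v^k,\ x^r-x\rangle\le\frac1{2\gamma}+128\gamma T\le513N, \tag{11}
$$

where $k=\lfloor r/N\rfloor$.

Fix a block, and write $e,v$ and $e^+,v^+$ for the values before and after it. By Jensen's inequality, the block average of $\langle e+x^r-v,x^r-x\rangle$ is at least

$$
\begin{aligned}
\langle e+\bar x-v,\bar x-x\rangle
&=\big\langle e^++(v^+-v),\ (e^+-e)+(v^+-x)\big\rangle\\
&=\tfrac12\big(\|e^+\|^2-\|e\|^2\big)+\tfrac12\big(\|v^+-x\|^2-\|v-x\|^2\big)\\
&\quad+\tfrac12\|e^+-e+v^+-v\|^2+\langle\bar p-v^+,v^+-x\rangle ,
\end{aligned}
$$

where $\bar p=\frac1n\sum_ip_i$.

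We have $\langle\bar p-\Pi_B\bar p,\Pi_B\bar p-x\rangle\ge0$, $\|\bar p-\Pi_B\bar p\|\le4$ and $\|v^+-\Pi_B\bar p\|\le1/N$. The last term in the display is therefore at least $-6/N$. Telescoping over $K\le N$ blocks gives

$$
\sum_{r<KN}\langle e^k+x^r-v^k,x^r-x\rangle\ge-6.5N .
$$

Subtract this from (11) and add at most $9N$ for a partial block. This proves (9). ∎

**Implementing line 6.** Each worker sends $p_i$ to accuracy $1/(2N)$. The server averages, projects onto $B$, and broadcasts the result to accuracy $1/(2N)$. All parties then project onto $B$ again. Projections are nonexpansive, so the total error is at most $1/N$.

With rounding, a transmission takes $O(d\log(dN))$ bits. With a $\delta$-contractive compressor, the sender repeatedly compresses the remaining residual until its norm is at most $1/(2N)$. By Markov's inequality, more than $k$ messages are needed with probability at most $100N^2(1-\delta)^k$. The expected number of messages is thus $O(\delta^{-1}\log N)$.

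**Lemma 3.** *There is an absolute constant $C$ such that, with probability at least $1-4\beta$, an epoch has the following properties for all $0\le j\le m$.*

*(a) If $\tau\ge f^*$, the epoch accepts.*

*(b) Every query satisfies $G_j(q_i^t)\le\max\{G_j(c),0\}+C\Lambda/N$.*

*(c) If the epoch accepts, then $c^+\in B$ and $G_j(c^+)\le\frac12G_j(c)+C\Lambda/N$.*

*Proof.* By Lemma 2, $\|q_i^t\|\le8$. Hence $|\tilde G_{ij}|\le12$, and $|A_{ij}^t(x)|\le28$ whenever $\|x\|\le8$. Lemma 1 therefore applies, with $u_i^t=0$ after a rejection. Rounding changes any sum of the $u_j^t$ over time by at most $1$.

Let $\mathbb E_t$ denote expectation given everything before step $t$. Under this conditioning, $x_i^t$ and $q_i^t$ are fixed, and $j_t$ is independent of the new samples.

*Part (a).* If $\tau\ge f^*$, then $G_j(x^*)\le0$ for every $j$. By convexity,

$$
\mathbb E_t\,\frac1n\sum_iA_{ij_t}^t(x^*)\le0 .
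$$

By the maximal Azuma–Hoeffding inequality, all partial sums of $\frac1n\sum_iA_{ij_t}^t(x^*)$ are at most $28N\sqrt{2\Lambda}$, except with probability $\beta$. Also,

$$
A_{ij_t}^t(x_i^t)=A_{ij_t}^t(x^*)+\langle h_i^t,x_i^t-x^*\rangle .
$$

By (9), $S_t\le1+N\sqrt{2\Lambda}+19N\le22N\Lambda$ for all $t$. So the epoch accepts.

*Parts (b) and (c).* Now let $\tau$ be arbitrary. At every executed step, including a rejecting one, $S_t\le22N\Lambda+1$. On the event (4), it follows that

$$
\sum_{r\le t}\frac1n\sum_iA_{ij}^r(x_i^r)\le O(N\Lambda)\qquad\text{for all }j. \tag{12}
$$

Apply the maximal Azuma–Hoeffding inequality and a union bound over $j$. Except with probability $\beta$, the bound (12) remains true when each summand is replaced by its conditional expectation.

Put $W_t=T+t+1$ and $q_i^{-1}=c$. Then $x_i^t-q_i^t=W_{t-1}(q_i^t-q_i^{t-1})$, so the subgradient inequality at $q_i^t$ gives

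$$
\mathbb E_tA_{ij}^t(x_i^t)\ge W_tG_{ij}(q_i^t)-W_{t-1}G_{ij}(q_i^{t-1}).
$$

Telescoping and dividing by $W_t\ge N^2$, we obtain

$$
\frac1n\sum_iG_{ij}(q_i^t)\le\frac T{W_t}G_j(c)+O(\Lambda/N). \tag{13}
$$

By (9), $\|q_i^t-q_{i'}^t\|\le28/N$. Lipschitz continuity and (13) now give (b).

By (10), $q_i^{T-1}=c^++e_i^N/(2N)$, which is within $3/N$ of $c^+$. Since $W_{T-1}=2T$, inequality (13) gives the bound in (c). Finally, $c^+$ is a convex combination of points of $B$. ∎

*Proof of Theorem 2.* There are $E=O(\log(1/\varepsilon))$ epochs. Run each with failure parameter $\beta/(4E)$, and choose $N=\widetilde O(1/\varepsilon)$ so that $C\Lambda/N\le\alpha$. With probability at least $1-\beta$, Lemma 3 holds in all epochs. We work on this event.

*Feasibility.* For $j\ge1$, let $\nu_j=\max\{g_j(c),0\}$. An accepted epoch replaces $\nu_j$ by at most $\nu_j/2+\alpha$, and a rejected epoch leaves it unchanged. Thus $\nu_j\le\max\{g_j(x^0),0\}+2\alpha$ throughout. Property 2 follows from part (b).

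The initial epochs all accept, because $f^*\le2$. After them, $\nu_j\le3\alpha$, and this bound persists.

*Optimality.* In the remaining epochs, parts (a) and (c) preserve $\tau_-\le f^*$ and $f(c)\le\tau_+$. Here we also use that $f\le2$ on $B$.

The gap $\Gamma=\tau_+-\tau_-$ starts at $4$ and stays nonnegative. Each epoch replaces it by at most $\frac34\Gamma+\alpha$. At the end, $f(c)-f^*\le\Gamma\le8\alpha=\varepsilon$, which completes property 1.

*Cost.* In one epoch, each worker makes at most $N^2$ oracle calls and exchanges at most $2N$ vectors. By Lemma 1, it exchanges $\widetilde O(m+N^2)$ further bits in expectation. Multiplying by $E$ completes the proof. ∎

## E Proof of the Lower Bound

*Proof of Theorem 1.* Take $f_i(x)=x$ and $g_{ij}(x)=a_{ij}-x$, with $a_{ij}\in\{-1,1\}$. Write $\bar a_j=\frac1n\sum_ia_{ij}$. Assumption 1 holds with $x^*=\max_j\bar a_j$, and every $\varepsilon$-solution is within $\varepsilon$ of $x^*$. Let $Q$ be the largest expected total communication over these instances.

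**Few workers: $n<256\ln(20m)$.** Give $\lceil n/2\rceil$ workers the $\pm1$ indicator vector of one subset of $[m]$. Give the remaining workers that of another subset. Then $x^*=1$ if the sets intersect, and $x^*\le1/3$ otherwise. The disjointness bound gives $Q=\Omega(m)$, which is the claim in this range.

**Many workers: $n\ge256\ln(20m)$.** Let

$$
\rho=8\max\Big\{\varepsilon,\sqrt{\ln(20m)/n}\Big\}\le\tfrac12 .
$$

Under $P_0$, all signs are independent and uniform. Under $P_j$, the signs in column $j$ have mean $\rho$ instead.

By Hoeffding's inequality, $P_0(x^*>\rho/4)\le1/20$ and $P_j(x^*<3\rho/4)\le1/20$. The probability that the output exceeds $\rho/2$ therefore differs by more than $1/5$ between $P_0$ and $P_j$.

Let $Z$ consist of the transcript and all coins. Pinsker's inequality gives

$$
\mathrm{KL}(P_0^Z\,\|\,P_j^Z)\ge2/25 .
$$

For fixed coins, the inputs that produce a given transcript form a product set over the workers. So under $P_0$, the workers' inputs are independent given $Z$. With $\mu_{ij}=\mathbb E_0[a_{ij}\mid Z]$, we get

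$$
\frac{dP_j^Z}{dP_0^Z}=\mathbb E_0\Big[\prod_i(1+\rho a_{ij})\,\Big|\,Z\Big]=\prod_i(1+\rho\mu_{ij}).
$$

Now use $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, and $\mathbb E_0\mu_{ij}=0$. This yields

$$
\frac{2m}{25}\le\rho^2\sum_{i,j}\mathbb E_0\mu_{ij}^2\le2\rho^2\sum_{i,j}I(a_{ij};Z)\le2\rho^2I(a;Z)\le2\rho^2Q\ln2 .
$$

The second inequality is Pinsker's, and the third uses independence of the signs. The last bounds the entropy of the transcript, given the coins, by its expected length. Hence $Q=\Omega(m/\rho^2)$. ∎

## F Upper Bound at High Accuracy

Let $\alpha$ be the largest power of two that is at most $\varepsilon/10$. Define $G_{ij}$ as in Section 4.2, and again write $m$ for the number of indices.

**Lemma 4.** *For each $\tau\in[-2,2]$, there is a protocol that uses $\widetilde O(m+d^2)$ bits per worker. With probability at least $1-2\beta$, it either returns a point $x$ with $\max_jG_j(x)\le8\alpha$ or correctly reports that $\tau<f^*$.*

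Theorem 3 follows by running this protocol at $\tau=2$ and then bisecting $[-2,2]$ down to length $\alpha$. The point from the last accepted level is a $9\alpha$-solution. A union bound covers the $O(\log(1/\alpha))$ calls.

*Proof.* **Step 1: candidates and cuts.** The server keeps a convex body $P$, initially $B$. It broadcasts a candidate $c\in B$ within distance $\alpha$ of the centroid $c'$ of $P$.

Worker $i$ rounds $G_{ij}(c)-6\alpha$ to a multiple of $\alpha$. The averages of these numbers form a shared vector $r$ with

$$
|r_j-G_j(c)+6\alpha|\le\alpha,\qquad |r_j|\le5 .
$$

When an index with $r_j>0$ is found, the parties make a *cut*. The server obtains a vector $\tilde h$ within distance $\alpha$ of some $h\in\partial G_j(c)$. It intersects $P$ with $\{x:\langle\tilde h,x-c'\rangle\le0\}$ and broadcasts a new candidate. A cut costs $\widetilde O(d)$ bits per worker.

Suppose $\tau\ge f^*$, and let $x\in B^*:=(1-\alpha)x^*+\alpha B$. Then $G_j(x)\le2\alpha$, while $G_j(c)>5\alpha$. Consequently,

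$$
\langle\tilde h,x-c'\rangle\le\langle h,x-c\rangle+3\alpha<0 .
$$

So $\tilde h\ne0$, and $P$ always contains $B^*$.

A cut through the centroid retains at most a fraction $1-1/\mathrm e$ of the volume (Grünbaum, 1960). There can thus be at most $K=\lceil3d\ln(1/\alpha)\rceil$ cuts. If $\tilde h=0$, or if a further cut is requested, the protocol correctly reports $\tau<f^*$.

**Step 2: the inspection schedule.** The protocol assigns a weight $\omega_t$ to the candidate in use at step $t$. It maintains the shared slacks

$$
s_j=1-\sum_t\omega_tr_j^t .
$$

It also maintains public estimates $\hat s_j$ and public counters $\kappa_j$, all initially $1$. Set

$$
\theta=\frac1{16\Lambda(1+\ln(K+1))},\qquad
T_{\max}=2+\Big\lceil\frac9\theta(m+K)\big(2+\ln(1+10/\alpha)\big)\Big\rceil .
$$

Here $\Lambda=O(\ln(mK/(\alpha\beta)))$ is chosen so that $\Lambda\ge\ln(2mT_{\max}/\beta)$.

Each step works with the shared vector $b_j=\kappa_jr_j/\hat s_j$.

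1. Obtain an estimate $A\in[\frac12\|b\|_1,\frac32\|b\|_1]$. Draw an index $J$ with probabilities $p_j\ge|b_j|/(2\|b\|_1)$.
2. Give the current candidate weight $\omega$, the largest power of two that is at most $\min\{1/\alpha,\theta/A\}$. Update the slacks.
3. If the total weight $W$ has reached $1/\alpha$, return the weighted average of the candidates.
4. Look up $s_J$ and $r_J$. Reset $\hat s_J$ to the power of two in $(s_J/2,s_J]$. If $r_J>0$, increase $\kappa_J$ by one and make a cut.

If $b=0$, no index is needed, and the protocol returns after taking $\omega=1/\alpha$.

To draw $J$, descend a binary tree of depth $k=\lceil\log_2m\rceil$. At each node, choose a child with probability proportional to its estimated $\ell_1$ norm, using Fact 1 with $\xi=1/(4k)$. Each level loses a factor of at most $1-2\xi$, and $(1-2\xi)^k\ge1/2$.

As in Appendix C, we first analyse the idealized run. We regard the estimates at all nodes as drawn before $J$, and take $p_j$ conditionally on them. In every step,

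$$
\omega|b_j|\le4\theta p_j. \tag{14}
$$

In every step that does not return,

$$
\omega\|b\|_1\ge\theta/3. \tag{15}
$$

**Step 3: no index is missed for long.** Let $E_t$ be events with conditional probabilities $\lambda_t$, and fix a starting time $t_0$. The process

$$
\mathbf 1\{\text{none of }E_{t_0},\dots,E_t\text{ occurs}\}\cdot\exp\Big(\sum_{l=t_0}^t\lambda_l\Big)
$$

is a nonnegative supermartingale, because $(1-\lambda)\mathrm e^\lambda\le1$. It ever reaches $\mathrm e^\Lambda$ with probability at most $\mathrm e^{-\Lambda}$.

Apply this to the events $\{J=j\}$ and $\{J=j,\ r_j>0\}$, for all $j$ and all $t_0\le T_{\max}$. With probability at least $1-\beta$, the following holds for each of these event sequences. On any interval within the first $T_{\max}$ steps where the event occurs at most at the last step, its conditional probabilities sum to at most $\Lambda+1\le2\Lambda$. We assume this from now on.

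**Step 4: the estimates stay accurate.** Initially, and just after a reset, $\hat s_j\le s_j<2\hat s_j$. Consider the steps up to and including the next draw of $j$. By (14) and Step 3, the slack moves during these steps by at most

$$
\sum\omega|r_j|\le\hat s_j\sum\omega|b_j|\le8\theta\Lambda\,\hat s_j\le\hat s_j/2 .
$$

Thus $\hat s_j/2\le s_j\le3\hat s_j$ at all times. In each step, therefore,

$$
\frac{\omega|b_j|}{3\kappa_j}\le|\Delta\ln s_j|\le\frac{2\omega|b_j|}{\kappa_j}. \tag{16}
$$

**Step 5: the slacks are almost monotone.** The slack $s_j$ decreases only when $r_j>0$. During the steps that begin with $\kappa_j=k$, the event $\{J=j,\ r_j>0\}$ occurs at most at the last one. By (14), (16) and Step 3, the decreases of $\ln s_j$ during these steps total at most $16\theta\Lambda/k$.

Over the whole run, the decreases total at most

$$
16\theta\Lambda\sum_{k=1}^{K+1}\frac1k\le1 .
$$

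Since $W\le2/\alpha$, we have $1/\mathrm e\le s_j\le1+10/\alpha$. The total variation of $\ln s_j$ is therefore at most $2+\ln(1+10/\alpha)$.

**Step 6: cost and accuracy.** By (15) and (16), every step that does not return satisfies

$$
\sum_j\kappa_j|\Delta\ln s_j|\ge\theta/9 .
$$

The counters only grow, and their sum is at most $m+K$ at the start of any step. By Step 5, the protocol stops in fewer than $T_{\max}=\widetilde O(m+d)$ steps.

The weights and slack estimates are powers of two within polynomial ranges. After a common rescaling, all shares are polynomially bounded integers. Each step thus costs $\widetilde O(1)$ bits per worker, and the cuts add $\widetilde O(d^2)$.

If the protocol returns a point $\bar c$, then convexity and $s_j>0$ give

$$
G_j(\bar c)\le7\alpha+\frac1W\sum_t\omega_tr_j^t=7\alpha+\frac{1-s_j}W\le8\alpha .
$$

Finally, give each sketch failure probability $\beta/(2mT_{\max})$, and abort if any of the ranges or budgets above is exceeded. The real run then agrees with the idealized run except with probability $\beta$. ∎
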